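# Freshness Crawl Under Overlapping Politeness Timeouts: The Price Is Width, Not Depth

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Freshness crawl optimization treats a politeness constraint as a limit on an average request rate. Servers often demand a timeout between successive requests instead, and one request may face timeouts at many levels of two crossing hierarchies: domain names and network addresses. We determine the worst-case cost of this difference up to an absolute constant, in the model where a rate limit $R_S$ on a page set $S$ becomes a timeout $1/R_S$. The cost is governed by the *width* $k$ of the constraints, the largest number of mutually non-nested sets that share a page. Every feasible vector of crawl rates can be turned into a schedule that observes all timeouts and slows each page down by a factor $O(k)$, however many constraints apply to it. In particular, two hierarchies of arbitrary depth cost only a constant factor. This yields a polynomial-time $O(k)$-approximation to optimal freshness under Poisson page changes. The slowdown is optimal up to a constant, and so is the approximation factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

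These results follow from a general theorem on placing points under pairwise separation requirements, which replaces the classical weighted-degree bound for channel assignment by its weak-$\ell_1$ counterpart. The proof uses the recently established Komlós theorem. Its constant is far too large for practical use.

**KEYWORDS:** Web crawling; politeness constraint; derandomization; channel assignment; discrepancy

## 1 INTRODUCTION

A crawler keeps a search index fresh by revisiting pages, and it must do so without overloading the machines that serve them. Kolobov, Peres, Lubetzky, and Horvitz [15] showed how to compute optimal Poisson crawl rates when each host limits its average request rate. They also pointed to two complications that their optimization leaves out. First, a page can fall under an IP constraint as well as a host constraint. Second, a host may insist on a minimum delay between requests, which an average rate does not guarantee. For the second they suggested derandomizing the rates into a timetable.

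We ask how much of the computed freshness such a timetable can deliver when both complications are present. Constraints arise along at least two hierarchies. Hosts belong to subdomains and domains, while addresses belong to ever larger network prefixes. The two cross, because a domain can be spread over many networks and a network can serve many domains. For rates this is harmless, since the problem remains a concave program. A timetable, however, must find for each request a moment at which *all* of its timeouts have expired. Greedy placement pays for each constraint separately, so its guarantee deteriorates with the depth of the hierarchies. To our knowledge, no depth-independent guarantee was known even for two hierarchies.

We show that nested constraints cost a constant factor in total, and that only mutually non-nested ones add up. Throughout, a constraint's timeout is the reciprocal of its rate limit and does not depend on which page was fetched. Our contributions are:

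- We present HalvingCrawl. It turns any feasible rate vector $\vec\rho$, under constraints of width $k$, into a periodic schedule that observes every timeout and revisits each page $i$ with $\rho_i>0$ within time $Ck/\rho_i$. Here $C$ is an absolute constant (Theorem 3.1). The conversion uses neither importance scores nor change rates.
- For Poisson page changes, we deduce a polynomial-time $O(k)$-approximation to the best policy under timeouts (Corollary 3.5). We show that a loss of order $k$ against the rate optimum is unavoidable in the worst case. For large $k$, approximating the timeout optimum within $k/13$ is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Section 5).
- We prove a spacing theorem for arbitrary symmetric separation requirements (Theorem 3.2). In its simplest form it says: if the $r$-th largest separation demanded of each item is at most $L/r$ for all $r$, then all items fit in an interval of length $O(L)$. The classical bound [19] sums the separations and loses a logarithmic factor.

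These results settle growth rates. Our value of $C$ is astronomically large, and for hierarchies with a few levels greedy placement has the better guarantee.

## 2 BACKGROUND AND ASSUMPTIONS

We first fix the model, then describe what existing methods give and state the theorem that we use as a subroutine.

### 2.1 Constraints on Rates and on Timing

Let $W=\{1,\dots,n\}$ be the set of pages. A *constraint system* is a family $\mathcal S$ of subsets of $W$, with a limit $R_S>0$ for each $S\in\mathcal S$. We assume that every page lies in some $S$. The crawler's own bandwidth is the case $S=W$. We write $\rho(S)=\sum_{i\in S}\rho_i$.

**Definition 2.1.** A *plan* is a vector $\vec\rho\ge0$ with $\rho(S)\le R_S$ for all $S\in\mathcal S$.

**Definition 2.2.** A schedule of requests is *polite* if, for every $S\in\mathcal S$, any two requests to pages of $S$ are at least $1/R_S$ apart. This includes two requests to the same page.

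**Definition 2.3.** The *width* of $\mathcal S$ is the largest number of its sets that have a page in common and none of which contains another. A *hierarchy* is a family in which any two sets are nested or disjoint.

The sets of a hierarchy that contain a given page form a chain. Hence a union of $k$ hierarchies has width at most $k$, whatever their depths.

### 2.2 Freshness Crawl Optimization

As in [2, 6, 15], page $i$ has importance $\mu_i>0$ and changes according to a Poisson process of rate $\Delta_i>0$. It is *fresh* if it has not changed since it was last requested. The *value* of a crawl policy is

$$\liminf_{T\to\infty}\ \frac1T\,\mathbb E\int_0^T\sum_{i}\mu_i\,\mathbb 1_{\mathrm{Fresh}(i,t)}\,dt .$$

Requesting pages at Poisson rates, and enforcing the limits only on average, gives the following problem.

**Problem 1** (Freshness under rate limits).

*Input:* a constraint system and vectors $\vec\mu,\vec\Delta>0$.

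*Output:* a plan maximizing
$$F(\vec\rho)=\sum_i\frac{\mu_i\rho_i}{\rho_i+\Delta_i}.$$

We denote its optimum by $F^*$. The problem solved in [15] is the case where $\mathcal S$ consists of $W$ and disjoint hosts.

A fixed schedule is easily compared with $F$. Over a gap of length $g$ between requests, the average probability that page $i$ is fresh is

$$\frac{1-e^{-\Delta_i g}}{\Delta_i g}\ \ge\ \frac1{1+\Delta_i g}, \tag{1}$$

where the inequality is equivalent to $e^x\ge1+x$.

### 2.3 Existing Tools

Let $\tau(i,i')$ be the largest timeout $1/R_S$ over sets containing both $i$ and $i'$, or $0$ if there is no such set. We allow $i=i'$.

**Greedy placement.** A request to $i'$ excludes an interval of length $2\tau(i,i')$ for page $i$. Placing requests one at a time therefore works after a slowdown of order $\max_i\sum_{i'}\tau(i,i')\rho_{i'}$. If each page lies in at most $d$ sets, this sum is at most $d$. On a complete binary hierarchy with $d$ levels, equal rates, and tight limits, it is at least $d/2$.

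**Golden-ratio rotation.** A single hierarchy can be handled by a classical device [7, 8, 13]. Put $R=\rho(W)$ and $\varphi=(1+\sqrt5)/2$. Lay out the pages as arcs of lengths $\rho_i/R$ on the unit circle, so that each $S$ is also an arc. At time $t\varphi^2/R$, for integer $t$, request the page whose arc contains $t\varphi \bmod 1$. For $q\ge 1$, the number $q\varphi$ is at distance at least $\varphi^{-2}/q$ from the integers. So this schedule is polite, and it has rates $\rho_i/\varphi^2$. With two hierarchies, no such layout need exist.

**Vector balancing.** Our subroutine is the recent solution of the Komlós conjecture.

**Theorem 2.4** (Guo, Fang, and Lu [11, 12]). *There is an absolute constant $K$ such that any finite collection of vectors $a_u\in\mathbb R^N$ with $\|a_u\|_2\le1$ admits signs $\sigma_u\in\{-1,1\}$ with $\|\sum_u\sigma_ua_u\|_\infty\le K$. For $K=8272$, the signs can be found deterministically in polynomial time in the unit-cost real-RAM model.*

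Karingula and Lovett [14] give an elementary proof of existence with $K=36$. Our running times are in the model of Theorem 2.4, for rational input.

## 3 CRAWL UNDER OVERLAPPING TIMEOUTS

We state the problem, describe the algorithm and the idea behind it, prove its guarantee, and then draw consequences.

### 3.1 The Formal Model

**Problem 2** (Freshness under timeouts).

*Input:* a constraint system and vectors $\vec\mu,\vec\Delta>0$.

*Output:* a policy of the largest possible value whose requests always form a polite schedule.

We write $\mathrm{OPT}$ for the supremum of these values. Competing policies may be randomized and may react to past downloads. Ours will be a fixed timetable.

For a plan $\vec\rho$, define its *crowding* by

$$\kappa(\vec\rho)=\max\Big\{1,\ \max_i\,\sup_{s>0}\ s\cdot\rho\big(\{i':\tau(i,i')\ge s\}\big)\Big\}.$$

Greedy placement adds up the interference over all time scales $s$. Crowding records only the worst single scale.

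If $\mathcal S$ has width $k$, then every plan satisfies

$$\kappa(\vec\rho)\le k. \tag{2}$$

Indeed, $\{i':\tau(i,i')\ge s\}$ is the union of the sets $S\ni i$ with $R_S\le1/s$. At most $k$ of these sets are maximal under inclusion, and each has $\rho(S)\le1/s$.

Similarly, $\kappa(\vec\rho)\le2k$ if the constraints are arbitrary intervals in $k$ linear orders of the pages, such as address ranges. This holds because a union of intervals through a common point is covered by two of them.

### 3.2 The Approach

We first give each request a window, so that the windows of a page tile one period of the schedule. We then choose the times of all requests together, one binary digit at a time. At each stage a request is confined to a dyadic *cell*, and it must choose the left or the right half of that cell.

Each stage has two tasks.

1. **Balance.** For each request and each finer time scale, the nearby requests that conflict with it at that scale must be divided almost evenly between the halves. A group with nominal size $2^r$ is allowed an error of order $(3/2)^r$. This allowance grows fast enough for one application of Theorem 2.4 to handle all scales, and slowly enough that old errors fade.
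2. **Separation.** When the cells shrink to the scale of a conflict, balance leaves each request with boundedly many unresolved conflicts at that scale or coarser ones. We divide these into matchings and resolve one matching at a time by tying the choices of its endpoints together.

The tasks are compatible because tying choices in pairs only doubles the norm bound in Theorem 2.4. More conflicts fall due while a batch of matchings is being processed, but balance keeps their number bounded too. So no backlog accumulates over the scales.

Take $K=8272$ and fix the constants

$$\theta=\tfrac32,\qquad A=(18K)^2,\qquad m=2(3A+4),\qquad c=4^{-(m+1)},\qquad C=4/c .$$

**Algorithm 1: HalvingCrawl**

*Input:* a constraint system and a nonzero plan $\vec\rho$. Pages with $\rho_i=0$ are ignored.

*Output:* one period of a polite schedule.

1. Let $p_i$ be the least integer power of two that is at least $\kappa(\vec\rho)/(c\rho_i)$. Let $T=\max_ip_i$.
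2. For each page $i$, cut a circle of length $T$ into half-open windows of length $p_i$. Create one request to $i$ per window.
3. Shrink each window to a dyadic cell at least a quarter as long.
4. Work from coarse cells to fine ones, in phases of $m$ halvings. In each phase:
   - (a) Split the unresolved conflicts that have fallen due into $3A+4$ matchings.
   - (b) For each matching, perform two balanced halvings. Matched requests take opposite halves if they currently share a cell, and corresponding halves otherwise.
5. Place each request at the midpoint of its final cell.

Steps 3–5 are specified fully in the proof of Theorem 3.2.

### 3.3 Correctness

The main property of HalvingCrawl is the following.

**Theorem 3.1.** *For every constraint system of width $k$ and every plan $\vec\rho$, there is a periodic polite schedule in which consecutive requests to each page $i$ with $\rho_i>0$ are at most*
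$$C\,\kappa(\vec\rho)/\rho_i\ \le\ Ck/\rho_i$$
*apart. For all $\vec\mu,\vec\Delta$, this same schedule has value at least $F(\vec\rho/(Ck))\ge F(\vec\rho)/(Ck)$.*

It reduces to a statement that involves neither pages nor hierarchies.

**Theorem 3.2** (Spacing theorem). *Let $V$ be a finite set of requests. Each $v\in V$ has a window $\Omega_v$, which is a half-open arc of positive length on a fixed circle, possibly the whole circle. Each pair $u\ne v$ has a separation $\tau(u,v)=\tau(v,u)\ge0$. Suppose that for every $v\in V$, every $s>0$, and every point $t$,*

$$\sum_{\substack{u\ne v:\ \tau(u,v)\ge s\\ t\in\Omega_u}}\frac1{|\Omega_u|}\ \le\ \frac cs. \tag{3}$$

*Then there are points $x_v\in\Omega_v$ such that $x_u$ and $x_v$ are at circular distance at least $\tau(u,v)$ for all $u\neq v$.*

*Proof of Theorem 3.1 from Theorem 3.2.* Write $\kappa=\kappa(\vec\rho)$. Create requests as in steps 1–2, and let the separation of two requests be that of their pages. Each point lies in exactly one window of each page. So for a request to page $i$, the left side of (3) is at most

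$$\sum_{i':\,\tau(i,i')\ge s}\frac{c\rho_{i'}}{\kappa}\ \le\ \frac cs .$$

Apply Theorem 3.2 and repeat the result with period $T$.

Copies of distinct requests are at least their circular distance apart. Copies of a single request to page $i$ are at least $T\ge p_i\ge1/\rho_i\ge1/R_S$ apart, for every $S\ni i$. Thus the schedule is polite.

Each window of page $i$ contains one request to $i$, so its gaps are less than $2p_i<C\kappa/\rho_i$. By (1) and (2), its average freshness is at least

$$\frac{1}{1+Ck\Delta_i/\rho_i}\ \ge\ \frac1{Ck}\cdot\frac{\rho_i}{\rho_i+\Delta_i}.$$

Multiplying by $\mu_i$ and summing completes the proof. ∎

We now set up the proof of Theorem 3.2. Condition (3) is invariant under rescaling time, so let the circle have length $1$.

**Cells.** A *cell of level $l$* is an arc $[a2^{-l},(a+1)2^{-l})$ with $a$ an integer. For each $v$, let $\ell(v)$ be the integer with
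$$|\Omega_v|/4\le2^{-\ell(v)}<|\Omega_v|/2 .$$
Then $\ell(v)\ge2$, and $\Omega_v$ contains a cell of level $\ell(v)$. Fix one and call it $Q_v$.

**Neighborhoods.** For an integer $j$, let
$$N_j(v)=\{u\ne v:\ \tau(u,v)\ge4c\,2^{-j}\}.$$
These sets grow with $j$, and $u\in N_j(v)$ if and only if $v\in N_j(u)$. Condition (3) with $s=4c\,2^{-j}$ gives

$$\sum_{u\in N_j(v)}\frac{\mathbb 1_{Q_u}(t)}{|Q_u|}\le2^j\qquad\text{for all }t. \tag{4}$$

Each term of (4) is at most $2^j$. Together with symmetry, this shows that

$$u\in N_j(v)\ \Longrightarrow\ \ell(u)\le j\ \text{ and }\ \ell(v)\le j. \tag{5}$$

Let $j^*$ be the first number in the sequence $2,\,2+m,\,2+2m,\dots$ such that $j^*\ge\max_v\ell(v)$ and $u\in N_{j^*}(v)$ whenever $\tau(u,v)>0$.

**Positions.** For $l=2,\dots,j^*+m$ we assign to each request $v$ a cell $I_l(v)$ of level $l$.

- For $l\le\ell(v)$, it is the cell containing $Q_v$.
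- For $l\ge\ell(v)$, we call $v$ *free at level $l$*. A sign $\sigma_v$ then determines whether $I_{l+1}(v)$ is the left or the right half of $I_l(v)$.

The cell $I_l(v)$ and its two adjacent cells are *near* $v$ at level $l$. Two requests are *parted at level $l$* if their cells are neither equal nor adjacent. In that case any two points of these cells are at least $2^{-l}$ apart, and the requests stay parted at all later levels.

**The invariant.** For a cell $I$ of level $l$, define the *excess*

$$E_j(v,I)=\sum_{u\in N_j(v)}\left(\mathbb 1[I_l(u)=I]-\frac{|Q_u\cap I|}{|Q_u|}\right).$$

We call level $l$ *balanced* if

$$E_j(v,I)\le A\,\theta^{\,j-l}\qquad\text{for all }v,\text{ all }l\le j\le j^*,\text{ and all level-}l\text{ cells }I\text{ near }v. \tag{6}$$

Level $2$ is balanced. Each $Q_u$ lies inside a single cell of that level, so every excess is zero.

Integrating (4) over a level-$l$ cell $I$ gives $\sum_{u\in N_j(v)}|Q_u\cap I|/|Q_u|\le2^{j-l}$. Three cells are near $v$. So at a balanced level $l$, for $l\le j\le j^*$,

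$$\#\{u\in N_j(v):\ u,v\text{ are not parted at level }l\}\ \le\ 3\big(2^{j-l}+A\theta^{\,j-l}\big). \tag{7}$$

**Lemma 3.3** (Balanced halving). *Suppose level $l$ is balanced. Take any collection of disjoint pairs of requests that are free at level $l$, and label each pair "equal" or "opposite". Then the free requests can be given signs that obey the labels and make level $l+1$ balanced.*

*Proof.* If $l\ge j^*$, condition (6) at level $l+1$ is vacuous, so assume $l<j^*$.

Form a matrix with a column $a_u$ for each free request $u$. It has a row for each triple $(v,j,I)$, where $v\in V$, $l<j\le j^*$, and $I$ is a level-$l$ cell near $v$. The entries are

$$a_u(v,j,I)=\begin{cases}\theta^{-(j-l)}&\text{if }u\in N_j(v)\text{ and }I_l(u)=I,\\0&\text{otherwise.}\end{cases}$$

Fix $u$ and $j$. A nonzero entry requires that $v\in N_j(u)$ and that $u,v$ are not parted. Each such $v$ accounts for one nonzero entry. Applying (7) to $u$, with $r=j-l$, we get

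$$\|a_u\|_2^2\ \le\ 3\sum_{r\ge1}\big(2^r+A\theta^r\big)\theta^{-2r}\ =\ 3(8+2A)\ \le\ 9A .$$

Replace the two columns of each labeled pair $\{u,u'\}$ by a single column. This is $a_u+a_{u'}$ if the label is "equal" and $a_u-a_{u'}$ if it is "opposite". All columns now have norm at most $6\sqrt A$. Theorem 2.4 gives signs for these columns, and hence signs $\sigma_u$ that obey the labels, with

$$\Big\|\sum_u\sigma_ua_u\Big\|_\infty\le6K\sqrt A=\frac A3. \tag{8}$$

We verify (6) at level $l+1$. Let $I'$ be a cell of that level near $v$, let $l<j\le j^*$, and put $r=j-l$. The parent $I$ of $I'$ is near $v$ at level $l$, so $(v,j,I)$ is a row.

A request $u$ that is not free at level $l$ satisfies $Q_u\subseteq I_{l+1}(u)\subset I_l(u)$. It contributes zero to both $E_j(v,I)$ and $E_j(v,I')$.

For a free request $u$, the cell $Q_u$ is a union of level-$l$ cells, so $|Q_u\cap I'|=\frac12|Q_u\cap I|$. Let $X$ be the number of free $u\in N_j(v)$ with $I_l(u)=I$. By (8), their signs sum to at most $\frac A3\theta^r$ in absolute value. So at most $\frac X2+\frac A6\theta^r$ of them move to $I'$. Therefore

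$$E_j(v,I')\ \le\ \tfrac12E_j(v,I)+\tfrac A6\theta^r\ \le\ \big(\tfrac12+\tfrac16\big)A\theta^r\ =\ A\theta^{r-1}. \qquad∎$$

**Lemma 3.4** (One phase). *Suppose level $l\le j^*$ is balanced. The next $m$ halvings can be chosen so that level $l+m$ is balanced and every pair with $u\in N_l(v)$ is parted at level $l+m$.*

*Proof.* Let $G$ be the graph of the pairs with $u\in N_l(v)$ that are not parted at level $l$. By (7) with $j=l$, its maximum degree is at most $3A+3$. By Vizing's theorem, its edges split into $3A+4$ matchings, some possibly empty. By (5), the endpoints of all these edges are free at level $l$ and at every later level.

Apply Lemma 3.3 twice for each matching in turn. Each time, label a pair of the current matching "opposite" if its requests currently share a cell, and "equal" otherwise.

A pair that shares a cell moves to two adjacent cells. A pair in adjacent cells, with indices $a$ and $a+1$, moves to indices $2a+b$ and $2a+2+b$ for some $b\in\{0,1\}$. The new level has at least eight cells, so this pair is now parted. Two halvings therefore part every pair of the matching.

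In total we use $2(3A+4)=m$ halvings, and each preserves balance. ∎

*Proof of Theorem 3.2.* Apply Lemma 3.4 at levels $2,\,2+m,\,\dots,\,j^*$. Let $x_v$ be the midpoint of $I_{j^*+m}(v)\subseteq Q_v\subseteq\Omega_v$.

Consider a pair with $\tau(u,v)>0$, and let $j$ be the least integer with $u\in N_j(v)$. Then $2\le j\le j^*$, by (5) and the choice of $j^*$. Minimality of $j$ gives $\tau(u,v)<8c\,2^{-j}$.

Some phase starts at a level $l$ with $j\le l\le j+m-1$. Since $u\in N_l(v)$, the pair is parted at level $l+m$. The distance between $x_u$ and $x_v$ is thus at least

$$2^{-(l+m)}\ \ge\ 2^{1-2m}\,2^{-j}\ =\ 8c\,2^{-j}\ >\ \tau(u,v). \qquad∎$$

The construction performs $O(j^*)$ halvings, each on a matrix with at most $|V|$ columns and $3|V|j^*$ rows. The number $j^*$ is at most logarithmic in the ratio of the circle's length to the smallest window or positive separation, up to an additive constant. Vizing's colorings are computable in polynomial time. So HalvingCrawl runs in time polynomial in the input length and in the number of requests per period.

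### 3.4 Approximating Optimal Freshness

If the rates are widely spread, one period can contain exponentially many requests. The next result removes this dependence and compares the schedule with the true optimum.

**Corollary 3.5.** *For every constraint system of width $k$,*
$$\frac{F^*}{Ck}\ \le\ \mathrm{OPT}\ \le\ 2F^*.$$
*A description of a polite schedule with value at least $\mathrm{OPT}/(8Ck)$ can be computed deterministically in time polynomial in the input length. So can an estimate of $\mathrm{OPT}$ within a factor $2Ck$.*

*Proof.* The first inequality is Theorem 3.1. For the second, let
$$U(\vec\rho)=\sum_i\mu_i\min\{1,\rho_i/\Delta_i\},$$
so that $U\le2F$. Let $U^*$ be the maximum of $U$ over all plans.

Suppose a polite policy makes $n_i(T)$ requests to page $i$ in $[0,T]$, in expectation. The time from a request to the page's next change has mean $1/\Delta_i$, regardless of the past. So the expected time for which page $i$ is fresh is at most $\min\{T,(n_i(T)+1)/\Delta_i\}$. Politeness gives $\sum_{i\in S}n_i(T)\le R_ST+1$, so every limit point of $(n_i(T)/T)_i$ is a plan. Hence
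$$\mathrm{OPT}\le U^*\le2F^*\le 2Ck\cdot\mathrm{OPT}.$$
Linear programming gives $U^*$, which is the required estimate, and a plan $\vec\rho$ attaining it. This plan has $F(\vec\rho)\ge\mathrm{OPT}/2$.

To build the schedule, define the $p_i$ from this plan as in step 1. Put $M=12n$ and group the pages into classes by the value of $\lfloor\log_Mp_i\rfloor$. Keep either the even or the odd classes, whichever contribute at least half of $F(\vec\rho)$. Run steps 2–5 on each retained class separately, with $T$ equal to the largest $p_i$ in that class. Condition (3) still holds, and each class has at most $nM$ requests per period.

Overlay the resulting periodic timetables. Cancel a request to $i$ if a request to some $i'$ in a class with larger periods is listed at distance less than $\tau(i,i')$ from it. The remaining requests form a polite schedule, and cancellation can be tested in polynomial time.

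We bound the loss for a retained page $i$. Since $\tau(i,i')\le1/\rho_i\le p_i$, one request cancels at most three requests to $i$. Retained classes with larger periods have total request rate at most $n/(Mp_i)$. So requests to $i$ are canceled at rate at most $1/(4p_i)$. Its original gaps are shorter than $2p_i$, so those that begin with a canceled request cover at most half of the time. On the other gaps, (1) applies as before.

The value is therefore at least $\frac12\cdot\frac12\cdot F(\vec\rho)/(Ck)\ge\mathrm{OPT}/(8Ck)$. ∎

### 3.5 Consequences for Channel Assignment

In the channel assignment problem, one seeks reals $x_v$ with $|x_u-x_v|\ge\tau(u,v)$ that lie in as short an interval as possible. The least possible length is the *span*. Let $\tau_v^{(1)}\ge\tau_v^{(2)}\ge\cdots$ be the separations at $v$. McDiarmid [19] bounded the span by the maximum weighted degree, $\max_v\sum_r\tau_v^{(r)}$. Theorem 3.2 replaces this sum by

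$$\Lambda=\max_v\max_r\ r\,\tau_v^{(r)}.$$

**Proposition 1.** *Every finite instance has span at most $\Lambda/c$. If the items are points in the plane and $\tau$ is a nonincreasing function of their distance, the span is also at least $\Lambda/6$.*

*Proof.* Assume $\Lambda>0$. At most $\Lambda/s$ items $u$ satisfy $\tau(u,v)\ge s$. So (3) holds when every window is a whole circle of length $\Lambda/c$. Cutting the circle open does not decrease distances.

For the lower bound, take $v$ and $r$ attaining $\Lambda$, and put $s=\tau_v^{(r)}$. Choose $r$ points $u$ with $\tau(u,v)\ge s$, and let $\delta$ be their largest distance from $v$. Some $60^\circ$ sector of radius $\delta$ at $v$ contains at least $r/6$ of them. These points and $v$ are pairwise within distance $\delta$, so they need pairwise separation at least $s$. The span is therefore at least $rs/6$. ∎

For the planar instances, this is a constant-factor approximation with no restriction on the number of distinct separations.

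The upper bound is also optimal, up to a constant, for every profile $t_1\ge\dots\ge t_N$. Among instances with at most $N$ positive separations per item and $\tau_v^{(r)}\le t_r$, the largest span is $\Theta(\max_r rt_r)$. The lower bound is witnessed by $r+1$ items with all separations equal to $t_r$.

### 3.6 Pages with Several Addresses

A page may be reachable at several IP addresses [15]. In that case, let the elements of $W$ be *routes*, meaning page–address pairs, and suppose the constraints on routes have width $k$.

Given a plan, let $\rho_i>0$ be the total rate of the routes of page $i$. Add a constraint with limit $\rho_i$ on these routes. The added sets are disjoint, so the width is now at most $k+1$.

HalvingCrawl then requests page $i$ at total rate at least $\rho_i/(C(k+1))$, with gaps of at least $1/\rho_i$. By (1), each request yields expected fresh time at least $1/(\rho_i+\Delta_i)$. So every page retains a $1/(C(k+1))$ fraction of its planned freshness.

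## 4 RELATED WORK

The freshness objective is due to Cho and Garcia-Molina [6]. Azar et al. [2] optimize it under one bandwidth constraint and derandomize the solution, and Kolobov et al. [15] add average-rate limits on hosts. Eckstein et al. [9] study politeness toward a single source. Crawlers such as BUbiNG [5] enforce host and IP delays in their architecture. Leonard and Loguinov [18] spread Internet scans evenly over subnets of all sizes, which concerns a single hierarchy.

Timeouts also appear in blocking bandits [3, 21], where each arm has its own delay and the arms share a constraint on each round. There the rounds set a single common time scale. In our problem, overlapping groups of pages share timeouts at arbitrarily many scales.

Golden-ratio scheduling goes back to Itai and Rosberg [13] and was applied to crawling by Coffman et al. [8]. Chung and Graham [7] studied the extremal sequences in which terms close in time are far apart in value. Theorem 3.1 provides this kind of behavior for several unrelated orders at once. Three orders cannot in general be halved with bounded additive error on all intervals [20]. Our proof avoids this obstacle by letting the error grow with the size of the set.

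In channel assignment, Král' and Škrekovski [16] proved a Brooks-type refinement of McDiarmid's bound. It too is stated in terms of the weighted degree.

Several ingredients of our proof have precedents. Rounding by discrepancy is classical [4]. Alon [1] used repeated halving with summable relative errors to reduce a coloring problem to bounded degree. Peres and Schlag [22] used nested dyadic intervals to satisfy constraints at infinitely many scales. Theorem 2.4 is used as a black box. What we add is the weak-type condition (3), the invariant (6), which itself supplies the column bound needed to maintain it, and the phases that convert bounded congestion into exact separation.

## 5 WORST-CASE EVALUATION

We report no experiments. Instead we test the guarantees against three lower bounds: on what a schedule can achieve, on what can be computed, and on how far the model can be relaxed.

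### 5.1 The Dependence on Width

The first bound uses the standard finite-plane example for fractional matchings [10].

**Proposition 2.** *Let $q$ be a prime power and $k=q+1$. There is a union of $k$ hierarchies, with a plan $\vec\rho$, for which every polite schedule gives some page $i$ a rate of at most $\rho_i/(k-1)$. Moreover, for every $\varepsilon>0$ there are $\vec\mu,\vec\Delta$ with $\mathrm{OPT}\le(1+\varepsilon)F^*/(k-1)$.*

*Proof.* Let the pages be the $q^2$ points of the affine plane over $\mathbb F_q$. Let the constraints be its lines, each with limit $1$. The lines form $q+1$ partitions of the points, and $\rho_i=1/q$ is a plan of total rate $q$.

Any two points share a line, so a polite schedule has total rate at most $1$. This proves the first claim.

For the second, take $\mu_i=1$ and $\Delta_i=\Delta$. Each request yields expected fresh time at most $1/\Delta$, so $\mathrm{OPT}\le1/\Delta$. On the other hand, $F^*\ge q/(\Delta+1/q)$. Now take $\Delta$ large. ∎

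For any $k\ge3$ there is a power of two $q$ with $k/2\le q\le k-1$. Together with Corollary 3.5, this shows that the supremum of $F^*/\mathrm{OPT}$ over systems of width at most $k$ is $\Theta(k)$.

### 5.2 Computational Hardness

A different relaxation cannot improve the order of the approximation factor. Lee, Svensson, and Thiery [17] proved the following by a gap reduction. For each $\varepsilon>0$ and all sufficiently large $k$, the maximum matching size in a $k$-partite $k$-uniform hypergraph cannot be approximated within $k/(12+\varepsilon)$ in polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Proposition 3.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for all sufficiently large $k$ no polynomial-time algorithm approximates $\mathrm{OPT}$ within a factor $k/13$ on unions of $k$ hierarchies.*

*Proof.* Take such a hypergraph, with maximum matching size $\nu$. Make each edge a page with $\mu_i=1$ and $\Delta_i=10$. For each vertex, impose limit $1$ on the set of edges containing it. These sets form $k$ partitions.

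In a polite schedule, the requests in any interval $[t,t+1)$ form a matching. So the total rate is at most $\nu$, and $\mathrm{OPT}\le\nu/10$. Requesting a maximum matching at every integer time is polite and has value $(1-e^{-10})\nu/10$.

An approximation of $\mathrm{OPT}$ within $k/13$ would therefore approximate $\nu$ within $k/12.5$. ∎

### 5.3 Page-Dependent Timeouts

Finally, we show that the assumption of one timeout per constraint is needed. Suppose page $i$ has a size $w_i$, and that fetching it silences each $S\ni i$ for time $w_i/R_S$. A plan must then satisfy $\sum_{i\in S}w_i\rho_i\le R_S$.

**Proposition 4.** *In this model, for every $D\ge2$ there is a chain of $D$ constraints, with a plan $\vec\rho$, for which every schedule observing the timeouts gives some page $i$ a rate below $3\rho_i/D$.*

*Proof.* For $d=1,\dots,D$, let $S_d=\{d,\dots,D\}$ have limit $R_d=2^{1-d}$. Put $T_d=D^{-2d}$, $w_d=R_dT_d$, and $\rho_d=1/(2T_d)$. Then $w_d\rho_d=2^{-d}$, so $\vec\rho$ is a plan.

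A request to page $d$ at time $t$ opens a *$d$-block* $[t,t+T_d)$, in which no other request to $S_d$ may occur. In particular, the $d$-blocks are disjoint.

For $e>d$, an $e$-block can meet a $d$-block only by starting before it. So each $d$-block shares at most $T_e\le T_d/D^2$ of its length with $e$-blocks. The fraction of time covered by both kinds is thus at most $1/D^2$.

Let $f_d$ be the lower long-run request rate of page $d$. Inclusion–exclusion gives
$$\sum_df_dT_d\le1+\binom D2\frac1{D^2}<\frac32 .$$
Hence $\sum_df_d/\rho_d<3$, and some term is below $3/D$. ∎

## 6 CONCLUSION

When each rate limit is enforced as a fixed timeout, the worst-case loss of freshness under constraints of width $k$ is a factor $\Theta(k)$. It does not grow with the number of pages, the number of constraints on a page, or the range of the timeouts. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this is also the order of the best polynomial-time approximation factor. Optimizing rates first and derandomizing them afterward is therefore optimal up to a constant in the worst case, even under crossing domain and network hierarchies.

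Two questions remain. The first is the true constant in the spacing theorem, especially for two hierarchies. Our proof spends two binary digits on each matching, which makes $C$ exponential in $K^2$. The second concerns requests that may choose any path between two terminals of a network with a timeout on each link. The width is then unbounded, but the freedom to reroute might still keep the loss constant.
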